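# Sharp Variation Bounds for Disturbance Observers and Their Application to Safe Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the disturbance input matrix loses rank, a trajectory determines the total disturbance but not the disturbance itself. Safe control under mismatched disturbances or input limits then calls for an estimate that explains the trajectory and also moves slowly. This note determines how slowly such an estimate can move. Consider a control-affine system with measured state, compact state and input sets, and an $l$-dimensional disturbance with known amplitude bound $\omega_0$ and rate bound $\omega_1$. Let $c$ be the largest corank of the disturbance input matrix and $j=\min\{c+1,l\}$. For every $R>\omega_0$, we construct a finite-dimensional observer that reproduces the total disturbance to any accuracy, without excitation. Its estimate has amplitude at most $R$ and meets any long-run speed limit above $\sqrt j\,\omega_1/\sqrt{1-\omega_0^2/R^2}$. No causal estimator meets a limit below $\sqrt j\,\omega_1$ on all such systems. Consequently, when amplitude and burst allowances may be chosen freely, $\sqrt j$ is the exact worst-case rate margin needed to replace the disturbance sensor of a safe controller by an observer. No relative degree condition is imposed.

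## I. Introduction

Control Barrier Functions (CBFs) enforce state constraints through a Quadratic Program (QP) [2]. A Disturbance Observer (DOB) [3] makes such controllers less conservative by supplying an estimate in place of a worst-case bound [4]. For systems driven by a term $p(x)w$, Wang and Xu [1] constructed a DOB that needs no rank condition on $p$. Since $w$ need not be identifiable, they estimate the total disturbance $d=p(x)w$. This suffices for safe control when the input and disturbance relative degrees agree, $r_I=r_D$. They leave open the mismatched case $r_I>r_D$.

Mismatched uncertainty has been treated for structured classes of systems [5] and for constant parameters [6]. In general, a barrier function for this case depends on $w$ itself. The controller then needs an estimate $\hat w$ with $p(x)\hat w\approx d$, and every movement of $\hat w$ moves the barrier.

Selecting a slowly moving, data-consistent parameter is a convex body chasing problem [11]. Ho et al. [7] brought this idea to control. Yu, Gupta and Wierman [8] applied it to time-varying linear systems through Sellke's functional Steiner point [9], which moves at most $l$ times as far as the true parameter, up to an additive constant. For affine subspaces of dimension $c$, the factor $2c+1$ is known, against a lower bound of order $\sqrt c$ [10]. These methods operate in discrete time and store the past data, but they need no rate bound. Without a rate bound, a linear factor is unavoidable for general convex bodies [13], and even lines force a factor above $1.53$ [12].

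DOB design does assume a rate bound, and under that assumption the constant can be found exactly. This note makes three contributions.

(i) We construct a finite-dimensional, derivative-free DOB whose factor approaches $\sqrt j$, $j=\min\{c+1,l\}$, as the permitted amplitude of $\hat w$ grows. The bound holds on every time window, up to a fixed burst.

(ii) We show that no causal estimator has a smaller factor. For a single disturbed channel, this lower bound holds for every smooth nondegenerate regressor curve.

(iii) We prove that $\sqrt j$ is also the exact worst-case rate margin for certainty-equivalence safe control, and we give a corresponding CBF-QP.

Unlike the observer theorem of [1], these results are for compact state and input sets. Section II states the problems, Section III gives the DOB and the lower bound, and Section IV treats safe control. Section V contains examples, and Section VI concludes.

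***Notation.*** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or induced norm, and $\|v\|_\Gamma^2=v^\top\Gamma v$. The singular values of $A\in\mathbb R^{n\times l}$, padded with zeros if necessary, are $\sigma_1(A)\ge\dots\ge\sigma_l(A)$. Its corank is $l-\operatorname{rank}A$. Differential relations hold almost everywhere.

## II. Background and Problem Statement

### A. Background

Consider
$$\dot x=f(x)+g(x)u+p(x)w(t),\tag{1}$$
where $x\in\mathbb R^n$ is measured, $u\in\mathbb R^m$ is known, $w\in\mathbb R^l$ is unknown, and $f,g,p$ are locally Lipschitz. Let $d=p(x)w$.

The derivative of a barrier $H(x,\hat w)$ contains the term $\frac{\partial H}{\partial\hat w}\dot{\hat w}$. With bounded inputs, knowing this term is not enough, because it may be too large to cancel. A pointwise bound on $\dot{\hat w}$ proportional to the rate of $w$ cannot be expected, since $w$ may drift unseen in $\ker p(x)$ and be exposed suddenly. We therefore bound the average speed and allow a burst.

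For positive $R,\nu,B$, let $\mathcal W(R,\nu,B)$ be the set of locally absolutely continuous signals $v$ with $v(0)=0$, $\|v\|\le R$, and
$$\int_s^t\|\dot v\|\le\nu(t-s)+B,\qquad 0\le s\le t.\tag{2}$$
A signal $v$ is called *$\varepsilon$-consistent* with a trajectory of (1) if
$$\int_s^t\|p(x)(v-w)\|\le\varepsilon(1+t-s),\qquad 0\le s\le t.\tag{3}$$

### B. Problem Statement

**Assumption 1.** The disturbance is Lipschitz, with $\|w\|\le\omega_0$ and $\|\dot w\|\le\omega_1$ for positive constants $\omega_0,\omega_1$. Such a disturbance is called *admissible*.

**Assumption 2.** The state and input lie in compact sets $\mathcal X$ and $\mathcal U$, and $p$ has corank at most $c$ on $\mathcal X$.

The value $c=l$ is allowed, so this places no restriction on the rank of $p$. Throughout,
$$j=\min\{c+1,l\},\qquad \theta(R)=\sqrt{1-\omega_0^2/R^2}.$$
The assumptions give positive constants $\bar p,\bar p_1$ such that $\|p(x)\|\le\bar p$ and $\|\frac{\rm d}{{\rm d}t}p(x)\|\le\bar p_1$ along all trajectories.

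**Problem 1.** Find the least $\nu$ for which, with suitable $R$ and $B$, a DOB can deliver an $\varepsilon$-consistent estimate in $\mathcal W(R,\nu,B)$ for every $\varepsilon>0$.

Next, fix a compact safe set $\mathcal C$ and an initial state $x_0\in\mathcal C$. Controllers are deterministic, causal and $\mathcal U$-valued, and closed loops are assumed to be well posed.

System (1) is *$(R,\nu,B)$-safe with a sensor* if there are a margin $\varepsilon>0$ and a controller using $(x,v)$ with the following property. On any interval $[0,T]$, the state stays in $\mathcal C$ whenever $v\in\mathcal W(R,\nu,B)$ and the bounded measurable disturbance $w$ satisfies (3). In words, the controller is told the disturbance and tolerates a small error in $d$.

System (1) is *safe without a sensor* if some controller using only $x$ keeps the state in $\mathcal C$ for every admissible $w$.

**Problem 2.** Find the least $\nu$ for which, with suitable $R$ and $B$, every system that is $(R,\nu,B)$-safe with a sensor is safe without one.

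In both problems, "least" means the infimum over the values valid for all systems with the given $l$ and $c$. Both answers turn out to be $\sqrt j\,\omega_1$.

## III. DOB Design

We first apply a standard filter to both sides of $d=p(x)w$:
$$d_f=\frac{x-\xi}{\tau},\qquad \dot\xi=f+gu+d_f,\qquad \dot\Phi=\frac{p(x)-\Phi}{\tau},\tag{4}$$
with $\xi(0)=x(0)$ and $\Phi(0)=0$. Then $\dot d_f=(d-d_f)/\tau$. The error $\eta=d_f-\Phi w$ obeys $\dot\eta=-\eta/\tau-\Phi\dot w$ with $\eta(0)=0$. Hence
$$\|\Phi\|\le\bar p,\qquad \|\eta\|\le\tau\bar p\,\omega_1,\qquad \|\Phi-p(x)\|\le\bar pe^{-t/\tau}+\tau\bar p_1.\tag{5}$$

Fix $\sigma_0\in(0,\bar p]$. Let $\Gamma$ be obtained by applying the function $\lambda\mapsto1/\max\{\lambda,\sigma_0^2\}$ to the symmetric matrix $\Phi\Phi^\top$. Put
$$N=\Phi^\top\Gamma\Phi,\qquad r=\Phi\hat w-d_f.$$
Then $\bar p^{-2}I\preceq\Gamma\preceq\sigma_0^{-2}I$, and $N$ has eigenvalues $\min\{1,\sigma_i(\Phi)^2/\sigma_0^2\}$.

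The DOB is
$$\begin{aligned}\dot{\hat w}&=-P\,(k\Phi^\top\Gamma r+\kappa\hat w),\\ \dot P&=qI+\alpha P-P(kN+\kappa I)P,\end{aligned}\tag{6}$$
with $\hat w(0)=0$ and $P(0)=\omega_0^2I$. The gain $k$ is zero before a time $t_0$ and a positive constant afterwards. Let $\rho>0$ be defined by
$$\rho^2=\text{the sum of the $j$ largest eigenvalues of }P.$$
The remaining gains are
$$\begin{aligned}q&=\omega_1\rho/\sqrt j,\\ \kappa&=\kappa_1\operatorname{sat}(\rho/\sqrt j)+\kappa_2\operatorname{sat}(\|\hat w\|),\\ \alpha&=\omega_1^2/q+\mu-k\|r\|_\Gamma^2+\kappa(\omega_0^2-\|\hat w\|^2).\end{aligned}\tag{7}$$
Here $\omega_0<R_0<R$. The function $\operatorname{sat}$ equals $0$ below $R_0$, equals $1$ above $R$, and is affine in between.

Equations (6) have the form of a classical ellipsoidal filter [14], [15]. For $j=l$, the choice of $q$ is the minimum-trace rule [16]. Charging the motion of an estimate to the decrease of $\operatorname{tr}P$ is familiar from least-squares theory [17]. The following inequality lets us use only $j$ eigenvalues in place of the trace.

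**Lemma 1.** Let $P\succ0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_l$ and orthonormal eigenvectors $v_i$, and let $0\preceq N\preceq I$. Suppose that $j=l$, or that $N$ has at least $l-j+1$ eigenvalues equal to $1$. Then
$$\|PNP\|\le\sum_{i=1}^j\lambda_i^2\,v_i^\top Nv_i .$$

*Proof.* For $j=l$ the right side is $\operatorname{tr}(PNP)$. Otherwise $\operatorname{tr}(I-N)\le j-1$, so $\sum_{i\le j}v_i^\top Nv_i\ge1$. Moreover,
$$P^2\preceq\lambda_j^2I+\sum_{i\le j}(\lambda_i^2-\lambda_j^2)v_iv_i^\top .$$
Therefore
$$\|PNP\|=\|N^{1/2}P^2N^{1/2}\|\le\lambda_j^2+\sum_{i\le j}(\lambda_i^2-\lambda_j^2)v_i^\top Nv_i\le\sum_{i\le j}\lambda_i^2v_i^\top Nv_i.\qquad\Box$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold with known $\omega_0,\omega_1$. Let $\varepsilon>0$ and
$$R>\omega_0,\qquad \nu>\frac{\sqrt j\,\omega_1}{\theta(R)},\qquad B>\frac{\sqrt j\,R}{\theta(R)}.\tag{8}$$
Then the constants in (4), (6), (7) can be chosen so that the DOB solution exists along every trajectory and, with $S=\rho/\theta(R_0)$:

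(i) $\|\hat w\|\le R$ and $0<S\le B$;

(ii) $\|\dot{\hat w}\|+\dot S\le\nu$;

(iii) $\|p(x)\hat w-d\|\le\varepsilon$ for all $t\ge\varepsilon$.

In particular, $\hat w\in\mathcal W(R,\nu,B)$.

*Proof.* Choose $R_0$ close to $R$ and $\mu>0$ small, so that $\theta_0=\theta(R_0)$ satisfies
$$\sqrt j\,(\omega_1+\mu R/2)\le\theta_0\nu,\qquad \sqrt j\,R\le\theta_0B.\tag{9}$$
If $j<l$, compactness allows us to choose $\sigma_0$ with $\sigma_{l-j+1}(p(x))\ge2\sigma_0$ on $\mathcal X$. If $j=l$, take $\sigma_0=\bar p$. Set $t_0=\varepsilon/2$.

The positive value of $k$ is fixed in Step 4. In terms of that value, let
$$\kappa_1=\frac{\mu+2\omega_1/R}{R^2-\omega_0^2},\qquad \kappa_2=\frac{jR\,(k\sqrt j\,R+\sqrt{k\mu})}{(R-\omega_0)^2}.$$
By (5), every sufficiently small $\tau$ gives
$$k\|\eta\|_\Gamma^2\le\mu,\qquad \|\Phi-p(x)\|\le\tau(\bar p_1+1)\le\sigma_0\quad(t\ge t_0).\tag{10}$$
Thus Lemma 1 applies whenever $k>0$. We work on the maximal interval on which the solution exists and $P\succ0$.

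*Step 1: the ellipsoid contains $w$.* Let $e=\hat w-w$ and $V=e^\top P^{-1}e$. Using $r=\Phi e-\eta$, differentiation gives
$$\dot V=-\alpha V-q\|P^{-1}e\|^2-2\dot w^\top P^{-1}e+k(\|\eta\|_\Gamma^2-\|r\|_\Gamma^2)+\kappa(\|w\|^2-\|\hat w\|^2).\tag{11}$$
The second and third terms sum to at most $\omega_1^2/q$. By (7) and (10), $\dot V\le\alpha(1-V)$. Since $V(0)\le1$, we have $V\le1$, whatever the sign of $\alpha$. Equivalently,
$$ee^\top\preceq P.\tag{12}$$

*Step 2: motion of $\hat w$ shrinks the ellipsoid.* By Ky Fan's maximum principle [18], $\rho^2$ is the maximum of $\operatorname{tr}(\Pi P)$ over orthogonal projections $\Pi$ of rank $j$. It is therefore locally Lipschitz in time, and almost everywhere its derivative equals $\operatorname{tr}(\Pi\dot P)$ for a maximizing $\Pi$.

Put $A=\sum_{i\le j}\lambda_i^2v_i^\top Nv_i$ and $Q=\sum_{i\le j}\lambda_i^2$. Then $2\rho\dot\rho=jq+\alpha\rho^2-kA-\kappa Q$, that is,
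$$\dot\rho=\sqrt j\,\omega_1+\frac{\mu\rho}2-\frac k2\Big(\rho\|r\|_\Gamma^2+\frac A\rho\Big)-\frac{\kappa\rho}2\Big(\|\hat w\|^2+\frac Q{\rho^2}-\omega_0^2\Big).\tag{13}$$
When $k>0$, Lemma 1 gives
$$\frac12\Big(\rho\|r\|_\Gamma^2+\frac A\rho\Big)\ge\|r\|_\Gamma\sqrt A\ge\|r\|_\Gamma\,\|P\Phi^\top\Gamma^{1/2}\|\ge\|P\Phi^\top\Gamma r\|.$$

For the last term of (13), write $a=\|\hat w\|$ and $b=\sqrt Q/\rho$. The Cauchy–Schwarz inequality gives $b\ge\rho/\sqrt j$. So $\kappa>0$ implies $\max\{a,b\}\ge R_0$. As $\omega_0^2=(1-\theta_0^2)R_0^2$, in that case
$$a^2+b^2-\omega_0^2\ge\theta_0^2\max\{a,b\}^2+\min\{a,b\}^2\ge2\theta_0ab.$$
Also $\rho ab=\sqrt Q\,\|\hat w\|\ge\|P\hat w\|$. Substituting these bounds into (13) and using (6),
$$\dot\rho+\theta_0\|\dot{\hat w}\|\le\sqrt j\,\omega_1+\mu\rho/2.\tag{14}$$

*Step 3: boundedness.* Wherever $\rho\ge\sqrt jR$, we have $\kappa\ge\kappa_1$ and $b\ge R$. There (13) gives $\dot\rho\le\sqrt j\,\omega_1-\rho\omega_1/R\le0$. Since $\rho(0)=\sqrt j\,\omega_0$, it follows that $\rho\le\sqrt jR$. Hence $\|P\|\le jR^2$ and, by (12), $\|e\|\le\sqrt jR$.

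Wherever $\|\hat w\|\ge R$, (12) gives
$$\hat w^\top P\hat w\ge(\hat w^\top e)^2\ge\|\hat w\|^2(R-\omega_0)^2.$$
Since $N\preceq I$, we also have $\|\Phi^\top\Gamma r\|\le\|r\|_\Gamma\le\|e\|+\|\eta\|_\Gamma$. At such times, therefore,
$$\tfrac{\rm d}{{\rm d}t}\|\hat w\|\le-\kappa_2R(R-\omega_0)^2+jR^2\big(k\sqrt jR+\sqrt{k\mu}\big)\le0.$$
Thus $\|\hat w\|\le R$.

These bounds make $\alpha$ bounded below, so $\dot P\succeq-CP$ for some constant $C$. Then $P(t)\succeq e^{-Ct}P(0)$, and the solution continues as long as the plant trajectory does. Claims (i) and (ii) follow from (9) and (14).

*Step 4: accuracy.* Let $Z=\Phi P\Phi^\top$ and $z=\|Z\|$. Then
$$\dot Z\preceq\dot\Phi P\Phi^\top+\Phi P\dot\Phi^\top+q\Phi\Phi^\top+\alpha Z-kZ\Gamma Z.$$
For $t\ge t_0$, (10) gives $\|\dot\Phi\|\le\bar p_1+1$. The contribution of $\kappa_2$ to $\alpha$ is nonpositive, so
$$\alpha\le\sqrt j\,\omega_1/\rho+\mu+\kappa_1\omega_0^2.$$
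Together with $z\le\bar p^2\rho^2$ and $\rho\le\sqrt jR$, this yields
$$\dot z\le C_0-kz^2/\bar p^2,$$
where $C_0$ does not depend on $k$, $\tau$ or $\kappa_2$. By comparison,
$$z(t)\le\bar p\sqrt{C_0/k}+\frac{\bar p^2}{k(t-t_0)},\qquad t>t_0.\tag{15}$$
Choose $k$ large and then $\tau$ small. For $t\ge\varepsilon$, (10) and (15) give
$$\|p(x)P^{1/2}\|\le\sqrt z+\tau(\bar p_1+1)\sqrt jR\le\varepsilon.\tag{16}$$
With (12), this proves (iii). $\Box$

**Remark 1.** The signal $S$ is a computable budget for future bursts. It is small when little is hidden. If $p(x)$ has full column rank at a time $t\ge\varepsilon$, then (16) gives $S\le\sqrt j\,\varepsilon/(\theta_0\sigma_l(p(x)))$. Afterwards $S$ grows at rate at most $\nu$.

The bounds $\omega_0,\omega_1$ need not be known in [1]. The following variant does not use them either. Its variation is controlled by the mean-square rate of $w$ and the time average of the numerical corank.

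**Proposition 1.** Suppose Assumptions 1 and 2 hold. In (6), take constants $q=\kappa=a>0$, $\alpha=0$ and $k\ge1$, with $t_0=0$ and $P(0)=I$. Suppose $\beta=ak\tau^2\bar p^2/\sigma_0^2\le1$. Let $c(t)$ count the indices $i\in[l]$ with $\sigma_i(\Phi(t))<\sigma_0$, and let $j(t)=\min\{c(t)+1,l\}$. Then
$$\Big(\int_0^T\|\dot{\hat w}\|\Big)^2\le\Big(\frac la+\int_0^Tj(t)\,{\rm d}t\Big)\Big(a\|w(0)\|^2+\int_0^T\big[(1+\beta)\|\dot w\|^2+a^2\|w\|^2\big]\Big).$$
Moreover, $\limsup_{t\to\infty}\|p(x)\hat w-d\|\le Ck^{-1/4}$, with $C$ independent of $k$ and $\tau$.

*Proof.* The equations for the extreme eigenvalues of $P$ give $\sqrt{a/(k+a)}\,I\preceq P\preceq I$. Hence $Y=P(kN+aI)P$ has at least $l-c(t)$ eigenvalues no smaller than $a$, and
$$\|Y\|\le\operatorname{tr}Y-a(l-j(t))=aj(t)-\tfrac{\rm d}{{\rm d}t}\operatorname{tr}P.$$
Let $E=k\|r\|_\Gamma^2+a\|\hat w\|^2$. By (6), $\|\dot{\hat w}\|^2\le\|Y\|E$. By (11),
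$$E\le-\dot V+\|\dot w\|^2/a+a\|w\|^2+k\|\eta\|_\Gamma^2.$$
Young's convolution inequality gives $\int_0^T\|\eta\|^2\le\tau^2\bar p^2\int_0^T\|\dot w\|^2$. Integration and the Cauchy–Schwarz inequality prove the first claim.

Since $\|P^{-1}e\|^2\ge V$, (11) also gives $\dot V\le-aV/2+3\omega_1^2/a+a\omega_0^2$. So $V$ and $e$ are bounded independently of $k$ and $\tau$. The argument of Step 4 gives $\limsup z=O(k^{-1/2})$. The second claim follows from $\|\Phi e\|^2\le zV$, (5), and $\tau=O(k^{-1/2})$. $\Box$

We now turn to the lower bound. Call a smooth curve $\phi:[0,1]\to\mathbb R^j$ *nondegenerate* if $\phi(0),\phi'(0),\dots,\phi^{(j-1)}(0)$ are linearly independent.

As in Friedman and Linial [11], the proof reveals one coordinate at a time. Here the regressor is confined to a prescribed curve, so the disturbance must actively conceal the remaining coordinates while respecting Assumption 1.

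**Theorem 2.** Let $\phi$ be any nondegenerate curve in $\mathbb R^j$, and let $R,\nu,B>0$ satisfy
$$\nu<\sqrt j\,\omega_1\qquad\text{or}\qquad B<\sqrt j\,\omega_0.\tag{17}$$
Then there are $\varepsilon>0$ and a smooth periodic signal $\vartheta(t)\in[0,1]$, along which $\phi(\vartheta)\ne0$, with the following property. No deterministic causal map from $\phi(\vartheta)^\top w$ to a signal $y$ achieves, for every admissible $w$ in $\mathbb R^j$, both $y\in\mathcal W(R,\nu,B)$ and
$$\Big|\int_s^t\phi(\vartheta)^\top(y-w)\Big|\le\varepsilon(1+t-s),\qquad0\le s\le t.\tag{18}$$

*Proof.* By Gram–Schmidt orthogonalization, choose orthonormal coordinates in which $\phi_i(\vartheta)=a_i\vartheta^{i-1}+O(\vartheta^i)$ with $a_i\ne0$. Let $\delta>0$ be small. The constants implied by $O(\cdot)$ below do not depend on $\delta$.

For $i\ge2$, the ratio $\psi_i=\phi_i/\phi_1$ satisfies $\psi_i(0)=0$ and $\psi_i'=O(\delta^{i-2})$ on $[0,\delta]$. The functions $\delta^{1-i}\phi_i(\delta\,\cdot)$ converge uniformly on $[0,1]$ to linearly independent monomials. Hence there is a constant $C$ such that, for all small $\delta$,
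$$\delta^{i-1}|e_i|\le C\max_{0\le\vartheta\le\delta}|\phi(\vartheta)^\top e|,\qquad e\in\mathbb R^j,\ i\in[j].\tag{19}$$

*Step 1: a block that reveals the coordinates in order.* Fix a step $\Delta>0$. A block consists of phases $i=1,\dots,j$. In phase $i$, the signal $\vartheta$ makes $n_i=\lceil\delta^{1/2-i}\rceil$ smooth round trips from $0$ to $\delta$ and back, with
$$|\dot\vartheta|\le\frac{\omega_1}{C_1\Delta\delta^{i-1}}.$$
Here $C_1$ is a large constant. Phase $i$ can be completed in time $O(n_i\delta^i)$, so the block lasts $O(\sqrt\delta)\le1$.

Given a base point $b\in\mathbb R^j$ and signs $\chi\in\{\pm1\}^j$, define the disturbance in phase $i$ by
$$w=b+\Delta\chi-\Delta\Big(\sum_{h>i}\chi_h\psi_h(\vartheta)\Big)(1,0,\dots,0)^\top.$$
It equals $b+\Delta\chi$ at the ends of each phase and stays within $O(\delta)$ of that point. It satisfies $\|\dot w\|\le\omega_1$ if $C_1$ is large enough. During phase $i$,
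$$\phi(\vartheta)^\top w=\phi(\vartheta)^\top w^{[i]},\qquad w^{[i]}=b+\Delta(\chi_1,\dots,\chi_i,0,\dots,0)^\top.\tag{20}$$
So the data in phases $1,\dots,i$ do not depend on $\chi_{i+1},\dots,\chi_j$. In both uses below, $\|w^{[i]}\|\le\omega_0$.

*Step 2: each phase forces one coordinate.* Suppose a map as in the statement exists. By (2), $y$ has variation at most $B+\nu$ in phase $i$. On some round trip, its variation is therefore at most $(B+\nu)/n_i$. Let $t_i$ be the start of that trip and $e=y(t_i)-w^{[i]}$.

Since $\|e\|\le R+\omega_0$, the function $\phi(\vartheta(t))^\top e$ has a Lipschitz constant $L_\delta$ that does not depend on $y$. Apply (18) and (20) on subintervals of the trip of length $\sqrt\varepsilon$. This gives
$$\max_{0\le\vartheta\le\delta}|\phi(\vartheta)^\top e|\le O(1/n_i)+(L_\delta+2)\sqrt\varepsilon.$$
Choose $\varepsilon$, after $\delta$, so small that the right side is $O(1/n_i)$. Then (19) gives $|e_i|=O(\sqrt\delta)$. For any time $s_i$ no later than the start of phase $i$,
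$$\int_{s_i}^{t_i}\|\dot y\|\ge G_i-O(\sqrt\delta),\qquad G_i=|b_i+\Delta\chi_i-y_i(s_i)|.\tag{21}$$
For $i\ge2$, let $s_i$ be the start of phase $i$. With $s_1$ as specified below, $y(s_i)$ does not depend on $\chi_i,\dots,\chi_j$. We may therefore choose the signs in order, knowing $y(s_i)$ when we choose $\chi_i$.

*Step 3: the case $B<\sqrt j\,\omega_0$.* Start a block at $s_1=0$, with $b=0$ and $B<j\Delta<\sqrt j\,\omega_0$. Extend $\vartheta$ periodically and hold $w$ constant after the block. For small $\delta$, this $w$ is admissible. Choose each sign so that $G_i\ge\Delta$. Summing (21) and using (2) gives $j\Delta\le B+O(\sqrt\delta)$, which is false for small $\delta$.

*Step 4: the case $\nu<\sqrt j\,\omega_1$.* Choose an integer $M$ with $(1-\frac1{2M})\sqrt j\,\omega_1>\nu$, and let $\Delta=\omega_0/(2M\sqrt j)$.

Each period consists of a rest interval with $\vartheta=0$, of length $T=\sqrt j\,\Delta/\omega_1$, followed by a block. During the rest interval, $w$ moves linearly from $b$ to $b+\Delta\chi$, which becomes the next base point. Only $\chi_1$ affects the data during this interval. Let $s_1$ be its start.

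Begin with $b=0$. We keep $b_i=\Delta m_i$ with integers $|m_i|\le M$, so that $w$ is admissible for small $\delta$. A sign respecting this constraint can always be chosen with
$$G_i\ge\Delta\Big(1+\frac{\chi_im_i}M\Big).\tag{22}$$
Indeed, if $|m_i|<M$, the averages of the two sides over both signs are at least $\Delta$ and exactly $\Delta$. If $|m_i|=M$, the inward sign makes the right side zero.

Since $2\chi_im_i=(m_i+\chi_i)^2-m_i^2-1$, the bounds (22) telescope. Over $K$ periods, (21) and (2) give
$$Kj\Big[\Delta\Big(1-\frac1{2M}\Big)-O(\sqrt\delta)\Big]\le K\nu\big(T+O(\sqrt\delta)\big)+B.$$
As $j\Delta/T=\sqrt j\,\omega_1$, this fails for small $\delta$ and large $K$. $\Box$

To realize Theorem 2 in the form (1), take
$$\dot\vartheta=u,\qquad \dot\zeta=-\zeta+D(\vartheta)w,\qquad D=\begin{bmatrix}\phi(\vartheta)^\top&0\\0&I_{l-j}\end{bmatrix}.\tag{23}$$
Along the constructed motion, the state and input are bounded and the corank is $j-1\le c$. Set the last $l-j$ entries of $w$ to zero, and let $y$ be the first $j$ entries of the estimate. Then (3) implies (18). Theorems 1 and 2 thus show that the answer to Problem 1 is $\sqrt j\,\omega_1$.

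**Remark 2.** The sharp speed is approached as $R\to\infty$, but moderate amplitudes come close. For $R=3\omega_0$, the speed threshold in (8) is within $7\%$ of the lower bound. For $R=\sqrt2\,\omega_0$, the speed and burst thresholds exceed the bounds in (17) by factors $\sqrt2$ and $2$.

## IV. DOB-based Safe Controller

The estimate of Theorem 1 is a disturbance that could have produced the observed trajectory, up to an arbitrarily small error. It can therefore be passed to any controller designed for a measured disturbance. The same reasoning underlies [7], [8]. The second part of the next theorem shows that no other control architecture can succeed with a smaller rate margin in general.

**Theorem 3.** Fix $l$, $c$, $\omega_0$ and $\omega_1$.

(a) Suppose (8) holds, $\mathcal C$ and $\mathcal U$ are compact, and $p$ has corank at most $c$ on $\mathcal C$. If (1) is $(R,\nu,B)$-safe with a sensor, then it is safe without a sensor. It suffices to feed the same controller with the estimate of Theorem 1.

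(b) Suppose (17) holds. Then there is a smooth system, with compact $\mathcal C$, compact convex $\mathcal U$, and corank $j-1\le c$ on $\mathcal C$, that is $(R,\nu,B)$-safe with a sensor but is not safe without one.

Hence the answer to Problem 2 is $\sqrt j\,\omega_1$.

*Proof.* (a) Rank is lower semicontinuous, so the corank bound holds on a compact neighborhood $\mathcal X$ of $\mathcal C$. Apply Theorem 1 on $\mathcal X$ with tolerance $\varepsilon'$, and set $v=\hat w$. While $x\in\mathcal X$, we have $v\in\mathcal W(R,\nu,B)$ and
$$\int_s^t\|p(x)(v-w)\|\le\varepsilon'\bar p(R+\omega_0)+\varepsilon'(t-s).$$
For small $\varepsilon'$, this is within the controller's margin (3). So $x\in\mathcal C$ as long as $x\in\mathcal X$, and the state never reaches the boundary of $\mathcal X$.

(b) Choose $B'>B$ so that $(\nu,B')$ still satisfies (17). Let $\vartheta$ and $\varepsilon_*$ be given by Theorem 2 for $(R,\nu,B')$ and any nondegenerate curve. Let $x_c\in\mathbb R^2$ be a harmonic oscillator on the unit circle with the period of $\vartheta$. The matrix $D(\vartheta(t))$ in (23) can then be written as a smooth function $D(x_c)$.

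Append the states
$$\dot y=u_1,\qquad \dot\zeta=-\zeta+D(x_c)(w-y),\qquad \dot b=\nu-u_0,\tag{24}$$
all initially zero, with $y,u_1\in\mathbb R^l$. Define
$$\mathcal U=\{\|u_1\|\le u_0\le U\},$$
$$\mathcal C=\{\|x_c\|=1,\ \|y\|\le R,\ \|\zeta\|\le\varepsilon_*/2,\ -B'\le b\le0\}.$$
Here $y$ is an actuator that must cancel a mismatched disturbance. The state $b$ is a battery that drains when the actuator moves.

Suppose a controller without a sensor is safe. Then
$$\int_s^t\|\dot y\|\le\nu(t-s)+b(s)-b(t)\le\nu(t-s)+B',$$
$$\Big\|\int_s^tD(w-y)\Big\|=\Big\|\zeta(t)-\zeta(s)+\int_s^t\zeta\Big\|\le\varepsilon_*(1+t-s).$$
Set the last $l-j$ entries of $w$ to zero. The closed loop then depends on $w$ only through $\phi(\vartheta)^\top w$. The first $j$ entries of $y$ contradict Theorem 2, whatever the value of $U$.

With a sensor, use
$$u_1=\lambda(v-y),\qquad u_0=\max\Big\{\|u_1\|,\ \nu\Big(1+\frac b{B'-B}\Big)\Big\}.$$
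Extend $v$ by zero to negative times. Then $y$ is an average of time shifts of $v$, so $y\in\mathcal W(R,\nu,B)$.

We have $b\le0$, because $\dot b\le0$ wherever $b\ge0$. Wherever $b\le-(B'-B)$, we have $\dot b=\nu-\|\dot y\|$, so (2) gives $b\ge-B'$. The input lies in $\mathcal U$ for $U=\max\{2\lambda R,\nu\}$.

Finally, $v-y=\dot y/\lambda$. On any interval of length at most one, (2) and (3) give
$$\int\|D(w-y)\|\le2\varepsilon+\max_{\|x_c\|=1}\|D\|\;\frac{\nu+B}\lambda.$$
By (24), $\|\zeta\|$ is at most $(1-e^{-1})^{-1}$ times the right side. This is below $\varepsilon_*/2$ for small $\varepsilon$ and large $\lambda$. $\Box$

The budget $S$ also leads to a CBF-QP. Let $H(x,v,s)$ be continuously differentiable near $\mathcal X\times\{\|v\|\le R\}\times[0,B]$. For $\gamma,\varepsilon>0$, define
$$\psi_0=\frac{\partial H}{\partial x}(f+pv)+\nu\frac{\partial H}{\partial s}-\varepsilon\Big\|\frac{\partial H}{\partial x}\Big\|+\gamma H,\qquad \psi_1=\frac{\partial H}{\partial x}g.$$
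Given a nominal input $u_{nom}$, the controller solves
$$\min_{u\in\mathcal U}\|u-u_{nom}\|^2\quad\text{s.t.}\quad\psi_0+\psi_1u\ge0\tag{25}$$
at $(x,v,s)=(x,\hat w,S)$. This is a QP when $\mathcal U$ is a polytope.

**Proposition 2.** Let $\mathcal X,\mathcal U,c$ be as in Assumption 2, with $\mathcal C\subset\operatorname{int}\mathcal X$, and let Assumption 1 and (8) hold. Suppose that

(i) $\|\partial H/\partial v\|\le-\partial H/\partial s$;

(ii) wherever $H\ge0$, we have $x\in\mathcal C$ and (25) is feasible;

(iii) $H(x_0,0,B)>0$.

If the DOB tolerance is small enough, then (25) remains feasible and $x(t)\in\mathcal C$ for all $t\ge0$.

*Proof.* By (i) and Theorem 1(ii),
$$\frac{\partial H}{\partial v}\dot{\hat w}+\frac{\partial H}{\partial s}\dot S\ge\frac{\partial H}{\partial s}\big(\|\dot{\hat w}\|+\dot S\big)\ge\nu\frac{\partial H}{\partial s}.$$
Let the DOB tolerance be $\varepsilon'\le\varepsilon$. While $H\ge0$, the constraint in (25) gives $\dot H\ge-\gamma H$ for $t\ge\varepsilon'$. For earlier times it gives $\dot H\ge-\gamma H-C$, with $C=\bar p(R+\omega_0)\max\|\partial H/\partial x\|$.

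Since $H$ is nonincreasing in $s$, its initial value is at least $H(x_0,0,B)$. Thus $H$ stays positive provided $C\varepsilon'e^{\gamma\varepsilon'}<H(x_0,0,B)$. The claim follows from (ii). $\Box$

## V. Examples

**Example 1.** This example shows that two natural estimators have no useful variation bound. Let $l=2$ and $p=\phi^\top$, with $\phi=(\cos t,\sin t)^\top$ generated by an oscillator.

The minimum-norm reconstruction from a perfect estimate of $d$ is $\hat w=\phi d$. For constant $w$ it has speed $\|w\|$, although $\dot w=0$.

Next, consider the gradient law $\dot{\hat w}=k\phi(d-\phi^\top\hat w)$ with $w=\omega_1\phi$ and $\omega_1\le\omega_0$. Writing $\hat w=a_1\phi+a_2\dot\phi$ gives
$$\dot a_1=a_2+k(\omega_1-a_1),\qquad \dot a_2=-a_1.$$
All solutions converge to $(0,-k\omega_1)$. The speed of $\hat w$ tends to $k\omega_1$, while the error in $d$ tends to $\omega_1$ for every $k>0$.

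For the same regressor, Theorem 1 gives any accuracy together with any average speed limit above $\sqrt2\,\omega_1$. The same constant applies to a six-joint arm under an unknown wrench, as long as its Jacobian loses at most one rank.

**Example 2.** Suppose a design for frozen disturbances provides a continuously differentiable $V(x,v)\ge0$ with $\|\partial V/\partial v\|\le bV$ for $\|v\|\le R$. Suppose also that $V\le1$ implies $x\in\mathcal C$ and
$$\min_{u\in\mathcal U}\frac{\partial V}{\partial x}(f+gu+pv)\le-\lambda V.$$
When $w$ is measured, $V$ certifies safety for $\omega_1<\lambda/b$.

Take $\nu<\lambda/b$, $H=1-e^{bs}V$ and $\gamma=\lambda-b\nu$. Condition (i) of Proposition 2 holds. Wherever $H\ge0$,
$$\max_{u\in\mathcal U}(\psi_0+\psi_1u)\ge\gamma-\varepsilon\|\partial H/\partial x\|,$$
so (ii) holds for small $\varepsilon$. With $\nu$ and $B$ chosen according to (8), controller (25) is therefore safe from every $x_0$ with $V(x_0,0)<e^{-bB}$, provided
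$$\omega_1<\frac{\theta(R)}{\sqrt j}\,\frac\lambda b.$$

Such a $V$ exists for $\dot x=(A_0+\sum_iw_iA_i)x+Gu$ whenever the frozen system is stabilizable for all $\|w\|\le R$, and $\mathcal C$ and $\mathcal U$ contain the origin in their interiors. A large multiple of the frozen LQR value function with identity weights will do. Here $p(0)=0$, and the gap $r_I-r_D$ is arbitrary.

## VI. Conclusion

On compact state and input sets, the least worst-case average speed of a data-consistent disturbance estimate is $\sqrt{\min\{c+1,l\}}$ times the rate bound of the disturbance. A finite-dimensional DOB approaches this value without excitation as its amplitude allowance grows. The same factor is the exact worst-case rate margin for replacing a disturbance sensor by an observer in safe control, including mismatched and input-constrained systems. The exact trade-off at finite amplitude, in particular at $R=\omega_0$, is not determined here. Measurement noise and disturbances with jumps are also left open.
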